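\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vt}{\vartheta}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Staircase of Efficiency Bounds for the Spatial Proportional Hazards Model with Areal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial survival data are often released with each location replaced by the areal unit that contains it. This paper determines the exact cost of that coarsening for the regression coefficient of a Proportional Hazards (PH) model with an unspecified baseline hazard and a nonparametric spatial effect. We consider $n$ subjects in $m\to\infty$ regular planar units, a nonzero coefficient, and a spatial effect of H\"older smoothness $s\ge1$ whose gradient is continuous and almost everywhere nonzero. Bounded covariates and censoring times may vary between units, but are independent of location within each unit. If the population density is known, $m^2\ll n$, and $m^{J+s-1}\ll n\ll m^{J+s}$ for an integer $J\ge1$, then the local asymptotic minimax covariance is $\I_J^{-1}/n$ for an explicit matrix $\I_J$. Asymptotically, $\I_1$ is the information available from exact locations, while $\|\I_J^{-1}\|$ grows like $J^2$. If the density is unknown, the same result holds with $s=1$, however smooth the spatial effect is. A fixed number of ordinary Cox regressions attains the bound. In a two-arm trial with rare events and a common follow-up time, coarser maps multiply the variance by approximately $1,4,9,16,\dots$
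\end{abstract}

\section{Introduction}

The proportional hazards (PH) model of \citet{cox} owes much of its success to the partial likelihood, which estimates hazard ratios efficiently while leaving the baseline hazard unspecified. When subjects are spread over a region, unmeasured geographical risk factors can be represented by adding an unknown function of location to the log hazard. \citet{tf} estimate this function by finite elements with a Laplacian penalty. When locations are observed exactly, the efficient information for the regression coefficients is that of the partly linear Cox model \citep{sasieni,huang}.

In many registries, however, only the county or census tract of a subject is available. The usual response is to assign a single effect to each areal unit \citep{liryan,banerjee}. In the same spirit, \citet[Appendix A]{tf} replace the spatial effect by its average over the unit. They suggest that the asymptotic theory carries over, and leave a rigorous treatment open. The difficulty is that risk also varies \emph{within} a unit. Subjects at riskier locations fail first, so that hazards which are proportional at the point level are no longer proportional at the unit level. As with any omitted covariate, this can bias the Cox estimator even under randomization \citep{gail,struthers}. With $m$ planar units the departure from proportionality is of order $1/m$, which exceeds $n^{-1/2}$ whenever $m\ll\sqrt n$.

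Existing theory describes the two ends of this problem. At one end are exact locations. At the other end location is unobserved, and we obtain the mixed PH model, identified by \citet{elbers}. Its information can be singular even for a Weibull baseline \citep{hahn,ishwaran}, and the estimator of \citet{horowitz}, which leaves both the baseline and the frailty distribution unspecified, converges at a rate close to $n^{-2/5}$. The root-$n$ results of \citet{ridder} and \citet{kosorok} take, respectively, the baseline or the frailty distribution to be parametric. We are not aware of an efficiency bound, or of an efficient estimator, for the areal data that lie between the two ends.

Some of our ingredients have precedents. Expansions in the low-order moments of a small frailty appear in \citet{lancaster} and in the local mixtures of \citet{maroufy}. For small measurement errors, \citet{evdokimov} treat as nuisance parameters a number of moments that depends on how fast the errors shrink. Integrating an individual-level model over the population of a unit is a standard remedy for ecological bias \citep{wakefield}.

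In this work, we find the exact efficiency bound for areal survival data, assuming that covariates and censoring are independent of location within units. The bound does not deteriorate gradually as the map becomes coarser. It is a staircase, for the following reason. Units have diameter of order $\omega=m^{-1/2}$. If the population density is known and the spatial effect has smoothness $s$, neighbouring units determine the $j$-th cumulant of the relative risk within a unit up to an error $\omega^{s+j-1}$. When this error is much smaller than $n^{-1/2}$, the cumulant is effectively known. When it is much larger, the cumulant is effectively a free parameter in every unit, and it removes one more direction from the score. The efficiency bound depends on the number $J$ of free cumulants. We prove the corresponding lower bound, and we construct an estimator that attains it when $m\ll\sqrt n$. No asymptotic result of \citet{tf} is used.

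Section~\ref{sec:model} introduces the model and the information matrices. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:asy} states its limit distribution and the matching lower bound. Section~\ref{sec:trial} evaluates the bound for a two-arm trial, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. A subject has a location $\bm P\in\Omega$ with density $f$, covariates $\bm X\in\R^b$, and an event time $T$ with hazard
\begin{equation}\label{eq:model}
\lambda(t\mid\bm x,\bm p)=\lambda(t)\exp\{\bm x^\top\bm\beta+h(\bm p)\}.
\end{equation}
We write $\Lambda(t)=\int_0^t\lambda$ and $\theta=(\bm\beta,h,\lambda,f)$. The domain is partitioned into known units $D_1,\dots,D_m$, and $A$ is the index of the unit containing $\bm P$. With $C$ a censoring time, $Y=\min(T,C)$ and $\delta=I(T\le C)$, we observe $n$ independent copies of $(Y,\delta,\bm X,A)$. The partition and the law of $(\bm X,C)$ given $A$ may depend on $n$.

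Throughout, $\omega=m^{-1/2}$, $a_n\ll b_n$ means $a_n=o(b_n)$, and $M\ge1$ and $s\ge1$ are fixed. The norm $\|\cdot\|_{C^s}$ on $\R^2$ bounds the derivatives up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Thus $s=1$ corresponds to Lipschitz functions.

\begin{assumption}\label{as:map}
(i) $m\to\infty$, and each unit has area at least $1/(Mm)$ and diameter at most $M\omega$. (ii) Each unit contains a disc of radius $\omega/M$.
\end{assumption}

\begin{assumption}\label{as:des}
(i) $T$ and $C$ are independent given $(\bm X,\bm P)$. (ii) $(\bm X,C)$ and $\bm P$ are independent given $A$. (iii) $\|\bm X\|\le M$, and the eigenvalues of $\Var(\bm X\mid A)$ are at least $1/M$. (iv) $C\le\tau$ and $\Pb(C=\tau\mid\bm X,A)\ge1/M$. (v) $\lambda>0$, $\|h\|_{C^s}\le M$, and $\|\bm\beta\|$, $\Lambda(\tau)$ and $f$ lie in $[1/M,M]$.
\end{assumption}

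Assumption~\ref{as:map}(ii) is needed only for the lower bounds. Assumption~\ref{as:des}(ii) excludes confounding within units, and holds for a treatment randomized within units when censoring depends only on treatment and unit. It allows arbitrary confounding between units and covariate-dependent censoring. Proposition~\ref{prop:conf} shows that it cannot simply be dropped. Assumption~\ref{as:des}(v) keeps $\bm\beta$ away from zero. We do not centre $h$, since a constant can be moved into $\lambda$ without affecting $\bm\beta$.

Let $z=e^h$ and $Z=z(\bm P)$, write $\E_a$ for expectation given $A=a$, and put $\bar z_a=\E_aZ$. Define
\begin{equation}\label{eq:psi}
W(t,\bm x)=\Lambda(t)e^{\bm x^\top\bm\beta},\qquad
\psi_a(w)=\log\frac{\E_a[Ze^{-wZ}]}{\E_a[Z]\,\E_a[e^{-wZ}]}.
\end{equation}
By Assumption~\ref{as:des}(i)--(ii), $T$ and $C$ are independent given $(\bm X,A)$, and $\Pb(T>t\mid\bm x,a)=\E_ae^{-W(t,\bm x)Z}$. The observable hazard is therefore
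\begin{equation}\label{eq:areal}
\lambda(t\mid\bm x,a)=\lambda(t)\exp\{\bm x^\top\bm\beta+\log\bar z_a+\psi_a(W(t,\bm x))\}.
\end{equation}
Models with one effect per unit omit $\psi_a$, whose leading term is $-w\Var(Z\mid A=a)/\bar z_a$.

For an integer $J\ge1$, define the symmetric matrix $\I_J=\I_J(\theta)$ by
\begin{equation}\label{eq:info}
\bm u^\top\I_J\bm u=\inf_{\phi,\,c}\;\E\Big[\delta\Big\{\bm u^\top\bm X-\phi(Y)-\sum_{j=0}^{J-1}c_{Aj}\,W(Y,\bm X)^j\Big\}^2\Big],
\end{equation}
where the infimum is over functions $\phi$ of time and real numbers $c_{aj}$. Let $\I_J^*$ be defined in the same way, with square-integrable functions $c_j(\bm P)$ in place of $c_{Aj}$. Then $\I_1^*$ is the efficient information for exact locations \citep{sasieni,huang}. If $(\bm X,C)$ has a fixed law and is independent of $\bm P$, then $\I_J^*$ depends neither on the map nor on $n$.

\begin{theorem}[Information]\label{th:info}
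Suppose Assumptions~\ref{as:map}(i) and~\ref{as:des} hold.
\begin{enumerate}
\item[(i)] $\bm u^\top\I_J\bm u=\{1+O(\omega)\}\,\bm u^\top\I_J^*\bm u$, uniformly in $\bm u$ and $J$.
\item[(ii)] $\I_{J+1}\preceq\I_J$, and there are constants $c_1,c_2>0$, independent of $J$ and $n$, with
\[
c_1J^2(\bm u^\top\bm\beta)^2\le\bm u^\top\I_J^{-1}\bm u\le c_2J^2\|\bm u\|^2 .
\]
\item[(iii)] Suppose in addition that $X\in\{0,1\}$ is independent of $\bm P$, that $C=\tau$, and that $\Pb(T\le\tau\mid X,\bm P)\le\pi<1$. Then $(1-\pi)J^2\le\I_1/\I_J\le J^2/(1-\pi)$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:info} contains the proof.

\section{Estimation via Iterated Partial Likelihood}\label{sec:est}

The estimator predicts $\psi_a$ from a reconstruction of the spatial surface, and absorbs the prediction error into $J$ coefficients per unit. Since $\psi_a$ is small, each refit reduces the remaining error by a factor of order $\omega$.

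\subsection{The Working Model}
Given a pilot function $\widehat W(t,\bm x)$ and an offset $O(t,\bm x,a)$, we fit a Cox model with time-dependent linear predictor $O+g_\vt$, where
\begin{equation}\label{eq:g}
g_\vt(t,\bm x,a)=\bm x^\top\bm\gamma+\sum_{j=0}^{J-1}c_{aj}\widehat W(t,\bm x)^j,\qquad \vt=(\bm\gamma,c),\qquad\sum_ac_{a0}=0.
\end{equation}
Let $\hat\vt=(\hat{\bm\beta},\hat c)$ maximize the partial likelihood on a block of observations. If there is no unique maximizer, set $\hat\vt=0$. The Breslow estimator and the updated pilot are
\[
\hat\Lambda(t)=\sum_{i:\,Y_i\le t}\frac{\delta_i}{\sum_kI(Y_k\ge Y_i)\exp\{(O+g_{\hat\vt})(Y_i,\bm X_k,A_k)\}},\qquad
\widehat W_{\rm new}(t,\bm x)=\hat\Lambda(t)e^{\bm x^\top\hat{\bm\beta}} .
\]

\subsection{Reconstruction of the Surface}\label{sec:rec}
Fix a point $\bm p_a\in D_a$, and let $\mathcal N_a$ be the set of units contained in the disc of radius $R\omega$ about $\bm p_a$. Let $\mathcal Q_a$ be the set of polynomials $q$ of degree at most $\ell$ that satisfy $1/K\le q\le K$ and $\|\nabla q\|\le K$ on the disc of radius $M\omega$ about $\bm p_a$. Here $K$ is any constant that is large enough in terms of $M$ and $s$. We set
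\[
\hat z_a\in\arg\min_{q\in\mathcal Q_a}\sum_{a'\in\mathcal N_a}\big\{e^{\hat c_{a'0}}-\E_{a'}q(\bm P)\big\}^2 ,
\]
and define $\hat\psi_a$ by \eqref{eq:psi} with $\hat z_a(\bm P)$ in place of $Z$. The updated offset is $O_{\rm new}=\hat\psi_a(\widehat W_{\rm new})$.

These averages use the population density $f$. When $s=1$, however, $\hat z_a$ is constant and $\hat\psi_a=0$. In that case the step is skipped and $f$ is never used.

\subsection{Iteration and Tuning}
Suppose $m^2\ll n\ll m^{J+s}$, and choose $R=R_n\to\infty$ so slowly that
\begin{equation}\label{eq:R}
R^2/m+R^2m^2/n+R^{2s}n/m^{J+s}\to0 .
\end{equation}
If $m\asymp n^\alpha$, one may take $R=\log n$. Set aside $k=\lceil J+s\rceil$ disjoint blocks of $\lfloor n/R\rfloor$ observations.

On the first block, fit the Cox model with one effect per unit, that is, \eqref{eq:g} with $J=1$ and $O=0$. On each later block, fit \eqref{eq:g} with the pilot and offset produced by the preceding fit. Finally, do the same on the remaining $n-o(n)$ observations. We denote by $\hat{\bm\beta}_J$ the coefficient from this last fit, and by $\hat\Sigma_J$ the corresponding block of its inverse observed information.

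\section{Asymptotic Analysis}\label{sec:asy}

We begin with the limit distribution. It shows that the standard errors reported by the last Cox fit need no correction.

\begin{theorem}[Asymptotic Distribution]\label{th:up}
Fix $J\ge1$, and suppose that $m^2\ll n\ll m^{J+s}$ and that \eqref{eq:R} holds. If $s>1$, suppose that $f$ is known. Along every sequence of models satisfying Assumptions~\ref{as:map}(i) and~\ref{as:des},
\[
\sqrt n\,\I_J^{1/2}(\hat{\bm\beta}_J-\bm\beta)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad n\hat\Sigma_J-\I_J^{-1}\to_P0 .
\]
\end{theorem}
Appendix~\ref{app:up} contains the proof.

For the lower bound, fix $\theta_0=(\bm\beta_0,h_0,\lambda_0,f_0)$, the laws of $(\bm X,C)$ given $A$, and a radius $0<r_0<\|\bm\beta_0\|$. We consider two neighbourhoods of $\theta_0$. In both, $\|\bm\beta-\bm\beta_0\|\le r_0$ and $\|\log(\lambda/\lambda_0)\|_\infty\le r_0$. In addition,
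\[
\mathcal U_h:\quad f=f_0,\ \ \|h-h_0\|_{C^s}\le r_0;\qquad\qquad
\mathcal U_f:\quad h=h_0,\ \ \|\log(f/f_0)\|_\infty\le r_0 .
\]
Thus the population density is known in $\mathcal U_h$. In $\mathcal U_f$ it is unknown, but the spatial effect is known exactly. Fix $\bm u\ne0$ and a bounded, continuous, even loss $L\ge0$ that is nondecreasing on $[0,\infty)$. Define
\[
\mathcal R_{n,J}(\mathcal U)=\inf_{T_n}\sup_{\theta\in\mathcal U}\E_\theta L\Big(\frac{\sqrt n\,(T_n-\bm u^\top\bm\beta)}{\sigma_J(\theta)}\Big),\qquad\sigma_J^2(\theta)=\bm u^\top\I_J(\theta)^{-1}\bm u,
\]
where $T_n$ ranges over all estimators based on the areal data. Let $\mathcal Z$ be a standard normal variable.

\begin{theorem}[Lower Bound]\label{th:low}
Suppose Assumptions~\ref{as:map} and~\ref{as:des} hold at $\theta_0$, and that $\nabla h_0$ is continuous on $\overline\Omega$ and nonzero almost everywhere in $\Omega$. Fix $J\ge1$.
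\begin{enumerate}
\item[(i)] If $m^{J+s-1}\ll n$, then $\liminf_n\mathcal R_{n,J}(\mathcal U_h)\ge\E L(\mathcal Z)$.
\item[(ii)] If $m^{J}\ll n$, then $\liminf_n\mathcal R_{n,J}(\mathcal U_f)\ge\E L(\mathcal Z)$.
\end{enumerate}
\end{theorem}

The two theorems match, which gives our main result.

\begin{corollary}[The Staircase]\label{cor}
Suppose the conditions on $\theta_0$ in Theorem~\ref{th:low} hold.
\begin{enumerate}
\item[(i)] If $m^2\ll n$ and $m^{J+s-1}\ll n\ll m^{J+s}$ for some $J\ge1$, then $\mathcal R_{n,J}(\mathcal U_h)\to\E L(\mathcal Z)$, and $\hat{\bm\beta}_J$ attains this limit.
\item[(ii)] If $m^J\ll n\ll m^{J+1}$ for some $J\ge2$, then $\mathcal R_{n,J}(\mathcal U_f)\to\E L(\mathcal Z)$. The estimator $\hat{\bm\beta}_J$ constructed with $s=1$ attains this limit, using neither $f$ nor $h_0$.
\item[(iii)] If $m\asymp n^\alpha$ with $0<\alpha<1/2$, then $\bm\beta$ can be estimated at the rate $n^{-1/2}$ uniformly over $\mathcal U_h$ and over $\mathcal U_f$. If $\log m\ll\log n$, this is impossible over either set.
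\end{enumerate}
\end{corollary}

For $m\asymp n^\alpha$ with $\alpha<1/2$, part (i) gives $J=\lceil1/\alpha-s\rceil$ whenever $1/\alpha-s$ exceeds zero and is not an integer. Part (ii) gives $J=\lfloor1/\alpha\rfloor$ whenever $1/\alpha$ is not an integer. Smoothness beyond the Lipschitz condition therefore improves the bound only if the population density is available.

The restriction $m^2\ll n$ can be removed from the upper bound when $s>1$, $f$ is known and $(\bm X,C)$ is independent of $\bm P$, because units can then be merged. Take a maximal $r$-separated set in $\Omega$ with $r>4M\omega$, and attach each unit to the point of this set nearest to $\bm p_a$. Each group has diameter $O(r)$ and contains the part of $\Omega$ within distance $r/4$ of its point, so the groups satisfy Assumption~\ref{as:map}(i) with a larger constant. Choosing $n^{1/(s+1)}\ll r^{-2}\ll\sqrt n$ shows that the exact-location variance is attainable for all $m\gg n^{1/(s+1)}$.

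Finally, we show that an arbitrarily weak and smooth violation of Assumption~\ref{as:des}(ii) destroys root-$n$ estimability on coarse maps.

\begin{proposition}\label{prop:conf}
Suppose the conditions on $\theta_0$ in Theorem~\ref{th:low} hold, that $\E(\bm X\mid A)$ is constant, and that $m^2\ll n$. Enlarge $\mathcal U_h$ by allowing the density of $\bm P$ given $(\bm X,C,A)$ to be its density given $A$ multiplied by $1+\varphi(\bm x,\bm p)$, where $|\varphi|\le r_0$ and $\varphi$ is $r_0$-Lipschitz in $\bm p$. Then no estimator of $\bm u^\top\bm\beta$ is uniformly $\sqrt n$-consistent.
\end{proposition}
Theorem~\ref{th:low}, Corollary~\ref{cor} and Proposition~\ref{prop:conf} are proved in Appendix~\ref{app:low}.

\section{Application to a Two-Arm Trial}\label{sec:trial}

Consider a randomized trial in which all subjects are followed until time $\tau$, as in Theorem~\ref{th:info}(iii). We take $s=2$, the H\"older counterpart of the second-order penalty of \citet{tf}. Table~\ref{tab} combines Theorem~\ref{th:info} with Corollary~\ref{cor}. The entries are the same for every nonzero treatment effect, every allocation probability and every spatial effect covered by those results. They describe the limit as $n\to\infty$ with the event probability held fixed. In this range, knowledge of the population density is worth exactly one step of the staircase.

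\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Number of units & Density known & Density unknown\\
\midrule
$n^{1/3}\ll m\ll n^{1/2}$ & 1 & 4\\
$n^{1/4}\ll m\ll n^{1/3}$ & 4 & 9\\
$n^{1/5}\ll m\ll n^{1/4}$ & 9 & 16\\
$n^{1/6}\ll m\ll n^{1/5}$ & 16 & 25\\
\bottomrule
\end{tabular}
\caption{Smallest attainable asymptotic variance of the log hazard ratio, relative to exact locations, for $s=2$. If all event probabilities are at most $\pi$, each entry is exact up to a factor between $1-\pi$ and $1/(1-\pi)$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

When covariates and censoring are independent of location within units, the cost of areal coarsening is governed by one integer: the number of within-unit cumulants of the relative risk that the map leaves undetermined at the scale $n^{-1/2}$. Between critical map sizes we obtained the exact efficiency bound, together with an efficient estimator and valid standard errors.

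Several questions remain. At a critical size $m^{J+s-1}\asymp n$, with $J\ge2$ and $m^2\ll n$, our results place the bound between $\I_{J-1}^{-1}$ and $\I_J^{-1}$ without determining it. We have not treated coefficients that tend to zero, or the adaptation of $J$ to an unknown $s$. Maps with $m\gtrsim\sqrt n$ are covered only through the merging argument. The sample splitting is a device for the proof, and we have not studied finite-sample performance.

\appendix
\section*{Appendix}

Appendices~\ref{app:info}--\ref{app:low} prove the theorems. The lemmas on which they rely are stated and proved in Appendix~\ref{app:lem}. We first fix some conventions.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the unit. Except in Appendix~\ref{app:info}, they may depend on $J$. Suprema are over $t\in[0,\tau]$ and $\|\bm x\|\le M$. Moving a bounded constant from $h$ to $\log\lambda$, we may assume $\sum_a\log\bar z_a=0$. Neither $\I_J$ nor $\hat{\bm\beta}_J$ is affected by an increasing change of time, so we also assume $\Lambda(t)=t$. Then $\tau\asymp1$, $W=te^{\bm x^\top\bm\beta}$, and the log hazard in \eqref{eq:areal} is the bounded function
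\[
\eta_0(t,\bm x,a)=\bm x^\top\bm\beta+\log\bar z_a+\psi_a(W(t,\bm x)).
\]
Let $\mu$ be the sub-probability law of $(Y,\bm X,A)$ on $\{\delta=1\}$, so that
\[
\int g\,d\mu=\E\int_0^\tau I(Y\ge t)\,(ge^{\eta_0})(t,\bm X,A)\,dt .
\]
Since $\Pb(A=a)\asymp1/m$ and $\Pb(Y\ge t\mid\bm X,A)\asymp1$, every $g\ge0$ satisfies
\begin{equation}\label{eq:mu}
\int g\,d\mu\asymp\frac1m\sum_a\E_a\int_0^\tau g(t,\bm X,a)\,dt .
\end{equation}
We write $\bar g(t)$ for the conditional mean of $g$ given $t$ under $\mu$, and $H(g,g')=\int(g-\bar g)(g'-\bar g')\,d\mu$.

The parameters $\vt$ in \eqref{eq:g} form a Euclidean space $\mathcal E$ of dimension $O(m)$, with norm $\|\vt\|^2=\|\bm\gamma\|^2+m^{-1}\sum_{a,j}c_{aj}^2$. For bounded $\widehat W$ we have
\begin{equation}\label{eq:G}
\int g_\vt^2\,d\mu\lesssim\|\vt\|^2,\qquad g_\vt=\langle\vt,G\rangle\quad\text{with}\quad\sup\|G\|\lesssim\sqrt m,
\end{equation}
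where $G(t,\bm x,a)\in\mathcal E$. We also write $H$ for the operator on $\mathcal E$ defined by $\langle\vt,H\vt'\rangle=H(g_\vt,g_{\vt'})$.

\section{Proof of Theorem~\ref{th:info}}\label{app:info}

The orthonormal Legendre polynomials on $[0,1]$ have squared values $2j+1$ at zero, and $\sum_{j<J}(2j+1)=J^2$. By the Cauchy--Schwarz inequality, for every $S>0$,
\begin{equation}\label{eq:leg}
\min\Big\{\int_0^Sq(t)^2dt:\ \deg q<J,\ q(0)=1\Big\}=\frac S{J^2}.
\end{equation}

\noindent\emph{Proof of (i).} On $D_a$ we have $z=\bar z_a+O(\omega)$. The law of $(Y,\bm X,\bm P)$ on $\{\delta=1\}$ therefore has density $1+O(\omega)$ with respect to the measure that draws $(t,\bm x,a)$ from $\mu$ and then $\bm p$ from the law of $\bm P$ given $A=a$. Under the latter measure, replacing each $c_j(\bm p)$ by its mean over the unit does not increase the integral, by Jensen's inequality. The infimum under that measure is thus $\bm u^\top\I_J\bm u$. \hfill$\square$

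\medskip\noindent\emph{Proof of (ii).} Monotonicity is immediate. Let $g$ be the expression in braces in \eqref{eq:info}, and let $\bm X'$ be an independent copy of $\bm X$ given $A=a$. The difference $g(t,\bm X,a)-g(t,\bm X',a)$ is a polynomial in $t$ of degree less than $J$, with value $\bm u^\top(\bm X-\bm X')$ at zero. By \eqref{eq:mu} and \eqref{eq:leg},
\[
\int g^2d\mu\gtrsim\frac1m\sum_a\E_a\int_0^\tau\{g(t,\bm X,a)-g(t,\bm X',a)\}^2dt\gtrsim\frac{\|\bm u\|^2}{J^2}.
\]
This gives the upper bound on $\I_J^{-1}$.

For the lower bound, let $q$ attain \eqref{eq:leg} with $S=\tau e^{M^2}$. The function $\Pi(w)=\int_0^w\{1-q(v)\}v^{-1}dv$ is a polynomial of degree less than $J$, and
\[
\bm x^\top\bm\beta+\Pi(t)-\Pi(te^{\bm x^\top\bm\beta})=\int_0^{\bm x^\top\bm\beta}q(te^v)\,dv .
\]
The left side is admissible in \eqref{eq:info} with $\bm u=\bm\beta$. As $|\bm x^\top\bm\beta|\le M^2$, the square of the right side has $t$-integral $O(J^{-2})$. Hence $\bm\beta^\top\I_J\bm\beta\lesssim J^{-2}$. We conclude with $(\bm u^\top\bm\beta)^2\le(\bm u^\top\I_J^{-1}\bm u)(\bm\beta^\top\I_J\bm\beta)$. \hfill$\square$

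\medskip\noindent\emph{Proof of (iii).} Let $\mu'=dt\otimes e^{x\beta}\Pb(X\in dx)\otimes\bar z_a\Pb(A=a)$. Since $1-\pi\le e^{-WZ}\le1$, we have $(1-\pi)\mu'\le\mu\le\mu'$. It suffices to show that the infimum \eqref{eq:info} under $\mu'$ is a constant multiple of $J^{-2}$.

For fixed $(t,a)$, the variance in $x$ of the expression in braces, with $u=1$, is a fixed constant times $q_a(t)^2$, where
\[
q_a(t)=1-\sum_{j=1}^{J-1}c_{aj}(e^{j\beta}-1)t^j .
\]
Since $\beta\neq0$, this is an arbitrary polynomial of degree less than $J$ with $q_a(0)=1$. Thus \eqref{eq:leg} gives a lower bound proportional to $J^{-2}$. It is attained by using the optimal coefficients in every unit and letting $\phi(t)$ remove the mean in $x$, which is then the same for all units. \hfill$\square$

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

Number the fits $0,\dots,k$. For each fit we shall write
\[
\eta_0=O+g_{\vt^*}+r,\qquad\vt^*=(\bm\beta,c^*),\qquad c^*_{a0}=\log\bar z_a,
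\]
and control the misspecification $\rho=\{m^{-1}\sum_a\sup_{t,\bm x}r(t,\bm x,a)^2\}^{1/2}$. Lemma~\ref{lem:fit} holds for every nonrandom sequence of inputs satisfying its conditions. It is therefore uniform over such inputs, and can be applied conditionally on the earlier blocks. The block sizes $\nu$ satisfy $m^2/\nu\to0$ by \eqref{eq:R}.

For the initial fit, $r=\psi_a(W)$, so $\rho_0\lesssim\omega^2$ by Lemma~\ref{lem:psi}. Suppose that fit $i<k$, based on $\nu=\lfloor n/R\rfloor$ observations, has $\rho=O_P(\rho_i)$, where $\rho_i$ is nonrandom and $m\rho_i^2\to0$. Put $\varepsilon_a=\sup_{D_a}|\hat z_a-z|$. By Lemmas~\ref{lem:fit}(a) and~\ref{lem:rec}, the outputs of this fit satisfy
\begin{align*}
\|\widehat W-W\|_\infty&=O_P\big(\sqrt{m/\nu}+\rho_i\big),\\
\Big(\frac1m\sum_a\varepsilon_a^2\Big)^{1/2}&=O_P\Big((R\omega)^s+\frac{\sqrt{m/\nu}}R+\frac{m^{3/2}}\nu+\rho_i\Big).
\end{align*}
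In particular $\|\widehat W-W\|_\infty\to_P0$.

For the next fit, let $c^*_{aj}$, $1\le j<J$, be the Taylor coefficients of $\psi_a-\hat\psi_a$ at zero. Then
\[
r=\big\{\psi_a(W)-\psi_a(\widehat W)\big\}+\Big\{(\psi_a-\hat\psi_a)(\widehat W)-\sum_{j=1}^{J-1}c^*_{aj}\widehat W^j\Big\}.
\]
The constraints defining $\mathcal Q_a$ make Lemma~\ref{lem:psi} applicable to $\hat z_a(\bm P)$, and that lemma gives
\[
|r|\lesssim\omega^2\|\widehat W-W\|_\infty+\omega^J\varepsilon_a .
\]
Using $J\ge1$ and $\nu\asymp n/R$, we may take
\[
\rho_{i+1}=\omega\rho_i+\frac1{\sqrt n}\Big\{\sqrt{\frac Rm}+\Big(\frac{R^{2s}n}{m^{J+s}}\Big)^{1/2}+\frac1{\sqrt R}+\frac{Rm}{\sqrt n}\Big\}=\omega\rho_i+o(n^{-1/2}),
\]
by \eqref{eq:R}. Thus $m\rho_{i+1}^2\to0$ and the induction continues. After $k\ge J+s$ steps, $\rho_k=O(\omega^{k+2})+o(n^{-1/2})=o(n^{-1/2})$. The last block has size $\nu\sim n$, so Lemma~\ref{lem:fit}(c) completes the proof. \hfill$\square$

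\section{Proofs of Theorem~\ref{th:low}, Corollary~\ref{cor} and Proposition~\ref{prop:conf}}\label{app:low}

We work at $\theta_0$, and let $\bm p_a$ be the centre of the disc in Assumption~\ref{as:map}(ii). Fix $\epsilon>0$ and call a unit \emph{good} if $\|\nabla z(\bm p_a)\|\ge\epsilon$. For large $n$, every other unit lies in $\{\|\nabla z\|\le2\epsilon\}$. The limiting upper proportion $\varkappa(\epsilon)$ of such units therefore tends to zero with $\epsilon$.

We use the following consequence of the likelihood formula for counting processes \citep[Section II.7]{abgk}. Let $N_i(t)=I(Y_i\le t,\delta_i=1)$, and let $M_i$ be its compensated martingale. If the log hazard given $(\bm X,A)$ changes from $\eta_0$ to $\eta_0+d$, and the law of $(\bm X,C,A)$ is unchanged, the log likelihood ratio is
\begin{equation}\label{eq:lr}
\sum_i\int d\;dM_i-\sum_i\int I(Y_i\ge t)(e^d-1-d)e^{\eta_0}dt ,
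\end{equation}
where the integrands are evaluated at $(t,\bm X_i,A_i)$.

\medskip\noindent\emph{Proof of Theorem~\ref{th:low}.} Take $\widehat W=W$, and let $\vt_u=(\bm\gamma_u,c)=H^{-1}(\bm u,0)$ and $g=g_{\vt_u}$. By Lemma~\ref{lem:H}, the numbers $c_{aj}$ and the functions $g$ and $\bar g$ are bounded, and
\[
\bm u^\top\bm\gamma_u=\int(g-\bar g)^2d\mu=\sigma^2,\qquad\sigma=\sigma_J(\theta_0).
\]
For fixed $v\in\R$ put $\kappa=v/\sqrt n$. Define $\theta_\kappa$ by $\bm\beta_\kappa=\bm\beta_0+\kappa\bm\gamma_u$ and $\lambda_\kappa=\lambda_0e^{-\kappa\bar g}$, and by modifying each good unit as in Lemma~\ref{lem:match} with $d_j=c_{aj}$.

In case (i) we modify $z$. The modifications have disjoint supports, so their sum has $C^s$ norm $O(\kappa\omega^{1-s-J})=o(1)$. The same bound holds for the change in $h=\log z$. In case (ii) we modify $f$, by a relative amount $O(\kappa\omega^{-J})=o(1)$. In both cases $\theta_\kappa$ eventually belongs to the required neighbourhood, and the law of $(\bm X,C,A)$ is unchanged.

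The function $W$ changes by $O(\kappa)$. By Lemma~\ref{lem:psi}, this changes $\psi_a(W)$ by only $O(\kappa\omega^2)$. The log hazard therefore changes by
\[
d=\kappa g^\epsilon+O(\kappa\omega),\qquad
g^\epsilon=\begin{cases}g-\bar g&\text{in good units,}\\ \bm x^\top\bm\gamma_u-\bar g&\text{in the other units.}\end{cases}
\]
Put $i_\epsilon=\int(g^\epsilon)^2d\mu$. Then $i_\epsilon\ge\bm\gamma_u^\top\I_J\bm\gamma_u=\sigma^2$ by \eqref{eq:info}, and $i_\epsilon\le\sigma^2+O(\varkappa(\epsilon))+o(1)$, with a constant independent of $\epsilon$. Given any subsequence, pass to a further one along which $\sigma$ and $i_\epsilon$ converge. By \eqref{eq:lr}, the log likelihood ratio equals
\[
\frac v{\sqrt n}\sum_i\int g^\epsilon\,dM_i-\frac{v^2i_\epsilon}2+o_P(1).
\]
The summands are independent, bounded and centred, with variance $i_\epsilon$. The family is thus locally asymptotically normal with information $i_\epsilon$, and $\sqrt n\,\bm u^\top(\bm\beta_\kappa-\bm\beta_0)=v\sigma^2$. Moreover $\sigma_J(\theta_\kappa)/\sigma\to1$ by Lemma~\ref{lem:H}, because $\mu$ changes by a factor $1+O(\kappa)$ and $W$ by $O(\kappa)$.

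The local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that, in such a family with information $i$, a functional with derivative $\dot\psi$ has limiting minimax risk at least $\E L(\dot\psi\mathcal Z/\sqrt i)$. Here the standardized functional has derivative $\sigma$, so the bound is $\E L(\sigma\mathcal Z/\sqrt{i_\epsilon})$. Letting $\epsilon\to0$ proves the theorem. \hfill$\square$

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.} Both neighbourhoods satisfy Assumption~\ref{as:des} with a larger $M$, also when $s$ is replaced by $1$. Theorem~\ref{th:up} holds along every sequence of parameters, so the maximal risk of $\bm u^\top\hat{\bm\beta}_J$ converges to $\E L(\mathcal Z)$. Together with Theorem~\ref{th:low}, this proves (i) and (ii).

The first claim of (iii) follows from Theorem~\ref{th:up} with $s=1$ and $J>1/\alpha$. If $\log m\ll\log n$, then Theorem~\ref{th:low} applies for every $J$. Take $\bm u=\bm\beta_0$, so that $\sigma_J(\theta)\gtrsim J$ throughout the neighbourhood by Theorem~\ref{th:info}(ii). A uniformly $\sqrt n$-consistent estimator would have limiting risk tending to $L(0)$ as $J\to\infty$. For $L(x)=\min(1,x^2)$ this contradicts Theorem~\ref{th:low}. \hfill$\square$

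\medskip\noindent\emph{Proof of Proposition~\ref{prop:conf}.} Let $\bar{\bm x}=\E\bm X$ and $\kappa=v/\sqrt n$, and put $\bm\beta_\kappa=\bm\beta_0+\kappa\bm u$ and $\lambda_\kappa=\lambda_0e^{-\kappa\bm u^\top\bar{\bm x}}$. We use the notation of the proof of Lemma~\ref{lem:match}. In each good unit there are bounded $\xi_0,\xi_1$ such that $\varphi_a=\chi_a(\xi_0+\xi_1l_a)$ satisfies $\E_a\varphi_a=0$ and $\E_a[\varphi_ay]=1$. Take
\[
\varphi(\bm x,\bm p)=-\kappa\omega^{-1}\bar z_a\,\bm u^\top(\bm x-\bar{\bm x})\,\varphi_a(\bm p)
\]
in good units, and $\varphi=0$ elsewhere. This preserves $f$, the law of $(\bm X,C,A)$, and the independence of $T$ and $C$ given $(\bm X,A)$. The supremum of $\varphi$ and its Lipschitz constant are $O(\kappa m)=o(1)$.

Given $\bm X=\bm x$, the mean of $y$ changes by $-\kappa\omega^{-1}\bar z_a\bm u^\top(\bm x-\bar{\bm x})$, and $\Gamma$ changes by $O(\kappa/\omega)$. By \eqref{eq:Gam}, the resulting change in the log hazard is $-\kappa\bm u^\top(\bm x-\bar{\bm x})+O(\kappa\omega)$. This cancels the changes in $\bm\beta$ and $\lambda$. Hence $d=O(\kappa\omega)$ in good units, and $d=O(\kappa)$ in the others.

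By \eqref{eq:lr}, the Kullback--Leibler divergence between the two samples is $O(v^2\varkappa(\epsilon))+o(1)$. For any $v$, it can be made arbitrarily small by the choice of $\epsilon$, while the two values of $\bm u^\top\bm\beta$ differ by $v\|\bm u\|^2/\sqrt n$. Pinsker's inequality now rules out uniform $\sqrt n$-consistency. \hfill$\square$

\section{Lemmas}\label{app:lem}

\begin{lemma}\label{lem:psi}
Let $Z$ and $\hat Z$ be random variables on the same space, bounded away from zero and infinity, each with range of length $O(\omega)$, and such that $|Z-\hat Z|\le\varepsilon$. Define $\psi$ and $\hat\psi$ as in \eqref{eq:psi}. Uniformly for bounded $w$, we have $|\psi(w)|+|\psi'(w)|\lesssim\omega^2$, and $\psi-\hat\psi$ differs from its Taylor polynomial of degree $J-1$ at zero by $O(\varepsilon\omega^J)$.
\end{lemma}
\begin{proof}
Let $\bar z=\E Z$, $y=(Z-\bar z)/\omega$ and $\Gamma(\zeta)=\log\E e^{\zeta y}$. Since $y$ is bounded, $\Gamma$ and $\Gamma'$ are analytic and bounded on a fixed complex disc $|\zeta|\le c_0$. Moreover,
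\begin{equation}\label{eq:Gam}
\frac{\E[Ze^{-wZ}]}{\E[e^{-wZ}]}=\bar z+\omega\Gamma'(-\omega w).
\end{equation}
Thus $\psi(w)=\log\{1+\omega\Gamma'(-\omega w)/\bar z\}$ is analytic and $O(\omega)$ on $|w|\le c_0/\omega$, and $\psi(0)=0$. Cauchy's estimates give the first claim.

Define $\hat y$ and $\hat\Gamma$ from $\hat Z$ in the same way. Since $|y-\hat y|\le2\varepsilon/\omega$, we have $|\Gamma'-\hat\Gamma'|\lesssim\varepsilon/\omega$ on the fixed disc. Hence $|\psi-\hat\psi|\lesssim\varepsilon$ on $|w|\le c_0/\omega$. The $j$-th Taylor coefficient of $\psi-\hat\psi$ is therefore $O(\varepsilon(\omega/c_0)^j)$, uniformly in $j$, and the second claim follows by summing over $j\ge J$.
\end{proof}

\begin{lemma}\label{lem:H}
Suppose that $\|\widehat W-W\|_\infty\to0$, or that $J=1$. Then $\langle\vt,H\vt\rangle\asymp\|\vt\|^2$. The $\bm\gamma$-block of $H^{-1}$ is $\I_J^{-1}+o(1)$, and equals $\I_J^{-1}$ if $\widehat W=W$. For fixed $\bm u$, all coordinates of $\vt_u=H^{-1}(\bm u,0)$ are uniformly bounded.
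\end{lemma}
\begin{proof}
First let $\widehat W=W$, and write $g=g_\vt$. As in Appendix~\ref{app:info}, $H(g,g)$ is bounded below by a constant times
\[
\frac1m\sum_a\E_a\int_0^\tau\Big\{\bm\gamma^\top(\bm X-\bm X')+\sum_{j=1}^{J-1}c_{aj}t^j\big(e^{j\bm X^\top\bm\beta}-e^{j\bm X'^\top\bm\beta}\big)\Big\}^2dt .
\]
The Gram matrix of $1,t,\dots,t^{J-1}$ on $[0,\tau]$ is bounded below. Also $\Var(e^{j\bm X^\top\bm\beta}\mid A)\gtrsim\Var(\bm X^\top\bm\beta\mid A)\gtrsim1$ for $j\ge1$. Hence
\[
H(g,g)\gtrsim\|\bm\gamma\|^2+\frac1m\sum_a\sum_{j\ge1}c_{aj}^2\gtrsim\int(g-c_{a0})^2d\mu .
\]
By the triangle inequality, $\int(c_{a0}-\bar g)^2d\mu\lesssim H(g,g)$. By \eqref{eq:mu} and the constraint $\sum_ac_{a0}=0$, the left side is at least a constant times $m^{-1}\sum_ac_{a0}^2$. This proves the lower bound, and the upper bound follows from \eqref{eq:G}. By \eqref{eq:info}, $\I_J$ is the Schur complement of the $c$-block of $H$, which identifies the $\bm\gamma$-block of $H^{-1}$.

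Replacing $W$ by $\widehat W$ changes $g_\vt$ by $o(\|\vt\|)$ in $L^2(\mu)$. It thus changes $H$ and $H^{-1}$ by $o(1)$ in operator norm.

Finally, let $\vt_u=(\bm\gamma_u,c)$ and $g=g_{\vt_u}$. Since $\|\vt_u\|\lesssim1$, and each unit has conditional $\mu$-probability $O(1/m)$ given $t$, the function $\bar g$ is bounded. In $L^2(\mu)$, $g-\bar g$ is orthogonal to the constants and to every $g_\vt$ with $\bm\gamma=0$. It is therefore orthogonal to $I(A=a)\widehat W^j$ for all $a$ and $j<J$. So, within unit $a$, $\sum_jc_{aj}\widehat W^j$ is the projection of the bounded function $\bar g-\bm x^\top\bm\gamma_u$ on the span of $1,\dots,\widehat W^{J-1}$. By \eqref{eq:mu}, the Gram matrix of these functions under $m\mu$, restricted to the unit, is bounded below. Hence the $c_{aj}$ are bounded.
\end{proof}

\begin{lemma}\label{lem:fit}
Fit the working model to $\nu$ observations, with nonrandom bounded inputs $\widehat W$ and $O$ that satisfy the condition of Lemma~\ref{lem:H}. Suppose that $\eta_0=O+g_{\vt^*}+r$, where $\vt^*=(\bm\beta,c^*)$, $c^*_{a0}=\log\bar z_a$ and $m^{-1}\sum_a\sup_{t,\bm x}r^2\le\rho^2$. If $m^2/\nu\to0$ and $m\rho^2\to0$, then the following hold.
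\begin{enumerate}
\item[(a)] $\|\hat\vt-\vt^*\|+\|\hat\Lambda-\Lambda\|_\infty=O_P(\sqrt{m/\nu}+\rho)$.
\item[(b)] $e^{\hat c_{a0}}-\bar z_a=\Xi_a+\Xi_a'$, where $\E(\sum_a\alpha_a\Xi_a)^2\lesssim m\|\bm\alpha\|^2/\nu$ for all nonrandom $\bm\alpha\in\R^m$, and $(m^{-1}\sum_a\Xi_a'^2)^{1/2}=O_P(m^{3/2}/\nu+\rho)$.
\item[(c)] If also $\nu\rho^2\to0$, then $\sqrt\nu\,\I_J^{1/2}(\hat{\bm\beta}-\bm\beta)\Rightarrow\mathcal N(0,\mathrm{Id})$, and $\nu$ times the $\bm\gamma$-block of the inverse observed information is $\I_J^{-1}+o_P(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a predictor $\eta$, let $E_t^\eta$ and $\Cov_t^\eta$ be the mean and covariance over the risk set at time $t$, with weights proportional to $e^{\eta(t,\bm X_i,A_i)}$. Set them to zero if the risk set is empty. With $\bar N=\nu^{-1}\sum_iN_i$, the normalized score and negative Hessian of the log partial likelihood are
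\[
U_\eta(g)=\frac1\nu\sum_i\int\{g(t,\bm X_i,A_i)-E_t^\eta g\}\,dN_i,\qquad H_\eta(g,g')=\int\Cov^\eta_t(g,g')\,d\bar N .
\]
The derivative of $U_\eta(g)$ in a direction $d$ is $-H_\eta(g,d)$. The second derivative is bounded in absolute value by $2\|g\|_\infty H_\eta(d,d)$. Comparing the weights, as in \citet{hsyyz}, gives
\begin{equation}\label{eq:comp}
e^{-2\|d\|_\infty}H_\eta(g,g)\le H_{\eta+d}(g,g)\le e^{2\|d\|_\infty}H_\eta(g,g).
\end{equation}

\emph{Step 1: moment bounds at the truth.} Write $U=U_{\eta_0}$ and $H_0=H_{\eta_0}$. In $U(g)$ we may replace $dN_i$ by $dM_i$, so for nonrandom bounded $g$,
\begin{equation}\label{eq:mom}
\nu\,\E U(g)^2=\E H_0(g,g)\le\int g^2d\mu .
\end{equation}
In particular $\|U(G)\|=O_P(\sqrt{m/\nu})$ and $H_0(r,r)=O_P(\rho^2)$. We claim that, for nonrandom bounded vector-valued $F$ and $F'$, in Frobenius norm,
\begin{equation}\label{eq:hs}
\E\|H_0(F,F')-H(F,F')\|^2\lesssim\nu^{-1}\sup\|F\|^2\sup\|F'\|^2 .
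\end{equation}
Put $S_F(t)=\nu^{-1}\sum_iI(Y_i\ge t)(e^{\eta_0}F)(t,\bm X_i,A_i)$ and $s_F=\E S_F$, and note that $s_1\gtrsim1$. The martingale part of $H_0(F,F')$ obeys \eqref{eq:hs}, since its integrand is bounded by $4\sup\|F\|\sup\|F'\|$. Its compensator is $\int\{S_{FF'^\top}-(E_t^{\eta_0}F)S_{F'}^\top\}dt$, whereas $H(F,F')=\int\{s_{FF'^\top}-\bar Fs_{F'}^\top\}dt$. Each $S$ is an average of independent bounded terms, and
\[
s_1(E_t^{\eta_0}F-\bar F)=(S_F-s_F)-(S_1-s_1)E_t^{\eta_0}F .
\]
So the difference between the compensator and $H(F,F')$ also obeys \eqref{eq:hs}, proving the claim. Taking $F=F'=G$ gives
\begin{equation}\label{eq:op}
\|H_0(G,G)-H\|_{\rm op}=O_P(m/\sqrt\nu)=o_P(1).
\end{equation}

\emph{Step 2: the rate.} The predictor at $\vt^*+e$ is $\eta_0+d$, where $d=g_e-r$ and $\|d\|_\infty\lesssim\sqrt m(\|e\|+\rho)$. With $\widetilde H=\int_0^1H_{\eta_0+vd}\,dv$,
\begin{equation}\label{eq:score}
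U_{\eta_0+d}(G)=U(G)-\widetilde H(G,G)e+\widetilde H(G,r).
\end{equation}
On the sphere $\|e\|=K_1(\sqrt{m/\nu}+\rho)$, with $K_1$ fixed, we have $\|d\|_\infty\to0$. By \eqref{eq:comp}, \eqref{eq:op}, Lemma~\ref{lem:H} and the Cauchy--Schwarz inequality, the inner product of \eqref{eq:score} with $e$ is at most
\[
O_P(\sqrt{m/\nu}+\rho)\|e\|-c_0\|e\|^2
\]
with probability tending to one. Here $c_0>0$ and the $O_P$ term do not depend on $K_1$ or $e$. For large $K_1$ this is negative on the whole sphere with probability close to one. The log partial likelihood is concave, and strictly so inside the sphere, so its unique maximizer lies there. From now on, $e=\hat\vt-\vt^*=O_P(\sqrt{m/\nu}+\rho)$ and $d=g_e-r$.

For the Breslow estimator,
\[
\hat\Lambda(t)=\int_0^t\frac{d\bar N(v)}{S_1(v)\,E^{\eta_0}_v(e^d)} .
\]
With probability tending to one, $\inf_tS_1(t)\gtrsim1$. Doob's inequality then gives $\sup_t|\int_0^td\bar N/S_1-t|=O_P(\nu^{-1/2})$. Let $\hat\pi_a$ be the sample proportions of the units and $d_a=\sup_{t,\bm x}|d(t,\bm x,a)|$. Then
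\[
\sup_t|E^{\eta_0}_t(e^d)-1|\lesssim\sum_a\hat\pi_ad_a\le\Big(m\sum_a\hat\pi_a^2\Big)^{1/2}\Big(\frac1m\sum_ad_a^2\Big)^{1/2}=O_P(\|e\|+\rho),
\]
because $\E[m\sum_a\hat\pi_a^2]\lesssim1+m/\nu$. This proves (a).

\emph{Step 3: linearization.} By \eqref{eq:comp} and \eqref{eq:op}, $\|\widetilde H(G,G)-H\|_{\rm op}=O_P(m/\sqrt\nu+\sqrt m\rho)$. Also $\|\widetilde H(G,r)\|=O_P(\rho)$. Setting \eqref{eq:score} to zero yields
\[
\|e-H^{-1}U(G)\|=O_P(m^{3/2}/\nu+\rho).
\]
Let $\Xi_a$ be $\bar z_a$ times the $(a,0)$ coordinate of $H^{-1}U(G)$. Then $\sum_a\alpha_a\Xi_a=U(g_\vt)$ for a nonrandom $\vt$ with $\|\vt\|^2\lesssim m\|\bm\alpha\|^2$, so \eqref{eq:mom} gives the variance bound. The error from linearizing the exponential has root mean square $O(\sqrt m\|e\|^2)=O_P(m^{3/2}/\nu+\rho)$. This proves (b).

\emph{Step 4: the regression coefficient.} Let $g=g_{\vt_u}$, which is bounded by Lemma~\ref{lem:H}, and note that $H(g,g_e)=\bm u^\top(\hat{\bm\beta}-\bm\beta)$. A second-order expansion of the equation $U_{\eta_0+d}(g)=0$, with \eqref{eq:comp}, gives
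\[
0=U(g)-H_0(g,g_e)+H_0(g,r)+O(H_0(d,d)).
\]
Here $H_0(g,r)=O_P(\rho)$ and $H_0(d,d)=O_P(m/\nu+\rho^2)$. By \eqref{eq:hs} with $F=g$ and $F'=G$, we have $|H_0(g,g_e)-H(g,g_e)|=O_P(\sqrt{m/\nu})\|e\|$. Therefore
\[
\bm u^\top(\hat{\bm\beta}-\bm\beta)=U(g)+O_P(m/\nu+\rho)=U(g)+o_P(\nu^{-1/2}).
\]
The martingale $\sqrt\nu\,U(g)$ has jumps of size $O(\nu^{-1/2})$. By Step 1, its predictable variation is $H(g,g)+o_P(1)=\bm u^\top\I_J^{-1}\bm u+o_P(1)$. Rebolledo's martingale central limit theorem \citep[Theorem II.5.1]{abgk} and the Cram\'er--Wold device, applied along subsequences on which $\I_J$ converges, give the normal limit. The observed information divided by $\nu$ is $H_{\eta_0+d}(G,G)$. It equals $H+o_P(1)$ in operator norm by \eqref{eq:comp} and \eqref{eq:op}, and Lemma~\ref{lem:H} gives the last claim.
\end{proof}

\begin{lemma}\label{lem:rec}
Suppose the conditions of Lemma~\ref{lem:fit} hold, $R\to\infty$ and $R\omega\to0$. Then $\varepsilon_a=\sup_{D_a}|\hat z_a-z|$ satisfies
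\[
\Big(\frac1m\sum_a\varepsilon_a^2\Big)^{1/2}=O_P\Big((R\omega)^s+\frac{\sqrt{m/\nu}}R+\frac{m^{3/2}}\nu+\rho\Big).
\]
\end{lemma}
\begin{proof}
Let $B$ be the disc of radius $R\omega$ about $\bm p_a$. The units in $\mathcal N_a$ cover the part of $\Omega$ within distance $R\omega/2$ of $\bm p_a$. As $\Omega$ is Lipschitz, they fill a fixed positive fraction of $B$, and $|\mathcal N_a|\asymp R^2$. Each unit belongs to $O(R^2)$ of the sets $\mathcal N_a$.

Let $q$ be a polynomial of degree at most $\ell$. By scaling and compactness, the fraction of $B$ on which $|q|\le\epsilon\sup_B|q|$ tends to zero with $\epsilon$, uniformly in $q\neq0$. So the mean of $q^2$ over the units in $\mathcal N_a$ is at least a constant times $\sup_Bq^2$. On each such unit, $q$ varies by $O(R^{-1}\sup_B|q|)$. For large $R$ we obtain
\begin{equation}\label{eq:norming}
\sup_Bq^2\lesssim\frac1{|\mathcal N_a|}\sum_{a'\in\mathcal N_a}\{\E_{a'}q(\bm P)\}^2 .
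\end{equation}

The Taylor polynomial $q_a$ of $z$ at $\bm p_a$, of degree $\ell$, satisfies $\sup_B|z-q_a|\lesssim(R\omega)^s$. It belongs to $\mathcal Q_a$ for large $n$. Let $\Pi_a$ be the orthogonal projection of $\R^{\mathcal N_a}$ on the vectors of unit means of polynomials of degree at most $\ell$. The vector of unit means of $\hat z_a$ is the projection of $\Pi_a(e^{\hat c_{a'0}})_{a'}$ on a closed convex set that contains the vector of unit means of $q_a$. Such projections are contractions, so \eqref{eq:norming} and Lemma~\ref{lem:fit}(b) give
\[
\varepsilon_a^2\lesssim(R\omega)^{2s}+R^{-2}\|\Pi_a(\Xi_{a'})_{a'\in\mathcal N_a}\|^2+R^{-2}\sum_{a'\in\mathcal N_a}\Xi_{a'}'^2 .
\]
Since $\Pi_a$ is nonrandom and has bounded rank, the middle term has expectation $O(m/(\nu R^2))$. Averaging over $a$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:match}
In the setting of Appendix~\ref{app:low}, let $d_0,\dots,d_{J-1}$ be bounded and let $\kappa\omega^{-J}\to0$. For large $n$, either $z$ or $f$ can be modified inside the disc of any good unit so that $\log\bar z_a+\psi_a(w)$ changes by
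\[
\kappa\sum_{j=0}^{J-1}d_jw^j+O(|\kappa|\omega),
\]
uniformly for bounded $w$. A modification of $z$ has compact support in the open disc and $C^s$ norm $O(|\kappa|\omega^{1-s-J})$. A modification of $f$ has relative size $O(|\kappa|\omega^{-J})$ and preserves $\Pb(A=a)$. Constants may depend on $\epsilon$.
\end{lemma}
\begin{proof}
Put $y=(z-\bar z_a)/\omega$, where $\bar z_a$ keeps its unmodified value throughout the proof. Let $l_a$ be the first-order Taylor polynomial of $y$ at $\bm p_a$. Since $\nabla z$ is uniformly continuous, $y=l_a+o(1)$ on the disc, uniformly in $a$. Fix a nonzero smooth function $\chi\ge0$ with compact support in the open unit disc, and put $\chi_a(\bm p)=\chi(M(\bm p-\bm p_a)/\omega)$.

In the rescaled variable $M(\bm p-\bm p_a)/\omega$, the function $l_a$ is affine, with bounded coefficients and slope at least $\epsilon/M$. The rescaled conditional density of $\bm P$ is bounded below on the unit disc. By compactness, the Gram matrix $(\E_a[\chi_al_a^{i+j}])_{0\le i,j\le J}$ has eigenvalues bounded away from zero. Consider the two families
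\[
z_\xi=z+\omega\chi_a\sum_{i=0}^{J-1}\xi_il_a^i,\qquad\qquad f_\xi=f\Big(1+\chi_a\sum_{i=0}^J\xi_il_a^i\Big).
\]
In the first family, the moments of $y$ of orders $j=1,\dots,J$ are polynomials in $\xi$ with bounded coefficients. Their Jacobian at zero has entries $j\,\E_a[\chi_al_a^{i+j-1}]+o(1)$, and so has a bounded inverse. In the second family, the moments of orders $0,\dots,J$ are affine in $\xi$, with matrix $\E_a[\chi_al_a^{i+j}]+o(1)$, and we hold the moment of order zero equal to one. Moments and cumulants are related by a polynomial map with a polynomial inverse. By the inverse function theorem, in either family every sufficiently small change $(\Delta_1,\dots,\Delta_J)$ of the first $J$ cumulants of $y$ is achieved exactly by some $\xi$ with $\|\xi\|\lesssim\|\Delta\|$. The constants are uniform over good units.

Choose
\[
\Delta_{j+1}=(-1)^jj!\,\omega^{-j-1}\kappa\,\bar z_ad_j,\qquad0\le j<J .
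\]
Then $\|\xi\|\lesssim|\kappa|\omega^{-J}\to0$, which gives the stated sizes of the modifications. The cumulant generating function $\Gamma$ of $y$ changes by $O(\|\xi\|)$ on a fixed complex disc. Identity \eqref{eq:Gam} remains valid with the old centring $\bar z_a$. By Cauchy's estimates, its right side changes by
\[
\sum_{j=0}^{J-1}\frac{\omega^{j+1}(-w)^j}{j!}\Delta_{j+1}+O(\|\xi\|\omega^{J+1})=\kappa\,\bar z_a\sum_{j=0}^{J-1}d_jw^j+O(|\kappa|\omega).
\]
Before the modification, that side equals $\bar z_a+O(\omega^2)$. Taking logarithms, and using $\kappa^2\lesssim|\kappa|\omega$, completes the proof.
\end{proof}

\end{document}
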